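\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled,linesnumbered]{algorithm2e}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\oto}{\rightsquigarrow}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The $1$-Laplacian Spectrum: Computable Min-Max Values and Uncomputable Multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Krasnoselskii genus defines both the min-max eigenvalues $c_k$ of the graph $1$-Laplacian and the multiplicity of an eigenvalue. We give an algorithm that computes every $c_k$ exactly. The method also computes the Liusternik--Schnirelmann and the Dr\'abek--Robinson eigenvalues of the $p$-Laplacian to any prescribed accuracy. This covers rational $p\ge1$ on finite graphs with rational weights, and rational $p>1$ for the Dirichlet problem on bounded Lipschitz domains that are semialgebraic over $\Q$. No bound on the running time is claimed. Multiplicities behave in the opposite way. From any integer polynomial we construct a connected graph and an eigenvalue of its $1$-Laplacian whose multiplicity is $3$ if the polynomial has a rational zero and $4$ otherwise. By the recently announced negative solution of Hilbert's tenth problem over $\Q$, no algorithm computes multiplicities.
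\end{abstract}

\section{Introduction}

The graph $1$-Laplacian $\Delta_1$ turns the Cheeger cut into an eigenvalue problem without any loss. Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$ and degrees $d_i\ge1$, and put
\[
I(x)=\sum_{\{i,j\}\in E}|x_i-x_j|,\qquad \|x\|=\sum_i d_i|x_i|,\qquad X=\{x\in\R^n:\|x\|=1\}.
\]
Chang \cite{Chang} used the Krasnoselskii genus $\gamma$ to define the min-max eigenvalues
\begin{equation}\label{eq:ck}
c_k=\inf_{T\subset X,\ \gamma(T)\ge k}\ \max_{x\in T}I(x),\qquad k=1,\dots,n,
\end{equation}
where $T$ is compact and symmetric. The value $c_2$ is the Cheeger constant \cite{HB,Chang}, and the higher values bound the multi-way Cheeger constants from below \cite{CSZ2,TH}. The genus also defines the \emph{multiplicity} $\gamma(K_\mu)$ of an eigenvalue $\mu$, where $K_\mu\subset X$ is the set of its eigenvectors.

A graph therefore has two spectral sequences: the list $\{\mu_k\}$ of all eigenvalues and the list $\{c_k\}$. Chang, Shao and Zhang \cite{CSZ} asked whether they coincide, and proposed to extend their algorithms for $c_2$ to multi-class cuts. They later found a graph with an eigenvalue outside $\{c_k\}$ \cite{CSZ2}. This leaves a more basic question: \emph{can either sequence be computed from the graph?}

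The set of eigenvalues can be found by exhaustion, since each has a binary eigenvector \cite[Theorem 4]{CSZ}. The difficulty is to tell which eigenvalue is $c_k$, and how often each one should be counted. On forests, $c_k$ is the $k$-way Cheeger constant \cite{DPT,MZ}. For general graphs, Zhang \cite{Zhang} expressed $c_k$ through the genus of finite simplicial complexes. Fern\'andez Goycoolea \cite{FG} gave a similar model, with NP-hardness results, for a mean-centered variant. Such a model is not yet an algorithm, because one must decide whether a complex has an odd map to a sphere $S^d$. This is known to be decidable in the stable range \cite{CKV} and, by a theorem of Vok\v r\'\i nek \cite{Vok}, for odd $d$. The latter gives $c_k$ for odd $k$, but in general it determines the genus only up to one. On multiplicities, there are combinatorial estimates for the eigenvalue $1$ \cite{Zhang18}.

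The same question arises for the $p$-Laplacian; see the survey \cite{DTZ}. There are numerical methods for the first two eigenvalues \cite{Horak} and for finding further eigenpairs \cite{YZ}. However, eigenvalues outside the min-max sequence exist on graphs \cite{Colbrook} and on Euclidean domains \cite{Bobkov}, so finding an eigenpair does not locate it in that sequence. We know of no earlier procedure that gives converging upper and lower bounds for every min-max eigenvalue.

In this paper we settle the question for both sequences. We also treat the values $c_k^+$ of Dr\'abek--Robinson type \cite{DR,Zhang}, for which $T$ in \eqref{eq:ck} runs over odd continuous images of $S^{k-1}$.

\begin{theorem}\label{th:exact}
There is an algorithm that, given $G$ and $k\le n$, returns the rational numbers $c_k$ and $c_k^+$, each with a binary eigenvector.
\end{theorem}

For the $p$-Laplacian we consider two Rayleigh quotients.
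\begin{itemize}
\item[(G)] On $\R^n\setminus\{0\}$, with rational $p\ge1$, $w_{ij}\ge0$, $\kappa_i\ge0$ and $\nu_i>0$,
\[
R(u)=\frac{\sum_{i<j}w_{ij}|u_i-u_j|^p+\sum_i\kappa_i|u_i|^p}{\sum_i\nu_i|u_i|^p}.
\]
\item[(D)] On $W_0^{1,p}(\Omega)\setminus\{0\}$, with rational $p>1$,
\[
R(u)=\int_\Omega|\nabla u|^p\Big/\int_\Omega|u|^p.
\]
Here $\Omega\subset\R^N$ is a bounded Lipschitz domain, given by a Boolean combination of polynomial inequalities with rational coefficients.
\end{itemize}
Define $\lambda_k$ and $\lambda_k^+$ from $R$ in the same way as $c_k$ and $c_k^+$ are defined from $I$.

\begin{theorem}\label{th:p}
There is an algorithm that, given the data in {\rm(G)} or {\rm(D)}, an index $k$ (with $k\le n$ in {\rm(G)}) and a rational $\varepsilon>0$, returns two rational intervals of length at most $\varepsilon$ that contain $\lambda_k$ and $\lambda_k^+$, respectively.
\end{theorem}

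\begin{theorem}\label{th:mult}
There is an algorithm that, given a polynomial $\mathcal P$ with integer coefficients in any number of variables, returns a connected simple graph and a rational eigenvalue $\mu$ of its $1$-Laplacian such that
\[
\gamma(K_\mu)=\begin{cases}3,&\text{if $\mathcal P$ has a rational zero},\\4,&\text{otherwise}.\end{cases}
\]
\end{theorem}

According to the preprint \cite{OAI}, no algorithm decides whether an integer polynomial has a rational zero. This also follows from the Diophantine definition of $\Z$ in $\Q$ in the preprint of Bhargava and Burungale \cite{BB}. Together with either result, Theorem~\ref{th:mult} shows that the sequence $\{\mu_k\}$, counted with multiplicity, is not computable. The proofs of Theorems~\ref{th:exact}--\ref{th:mult} do not use these preprints.

In particular, Theorems~\ref{th:exact} and \ref{th:p} cannot come from a general algorithm for the genus. They rest on a special property of the $p$-Laplacian: up to odd maps, its sublevel sets are suspensions. An odd map on a suspension can be altered near one pole by an arbitrary map, and near the other pole by its mirror image. These alterations leave only finitely many cases at each step of obstruction theory. The strategy of reducing to finitely many cases by an action is taken from \cite{Vok,Manin}, where the action comes from the target. Here it comes from the source. In Theorem~\ref{th:mult} we encode quadratic equations by Whitehead products, an idea of \v Cadek et al.\ \cite{CKMVW}. The new point is to fit such an encoding into an eigenvector set of $\Delta_1$.

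Section~\ref{sec:theory} describes the sublevel sets. Section~\ref{sec:alg} gives the algorithms and proves Theorems~\ref{th:exact} and \ref{th:p}. Theorem~\ref{th:mult} is proved in Section~\ref{sec:mult}, and Section~\ref{sec:con} concludes.

\subsection{Notations and definitions}

\begin{itemize}
\item For $S\subset V$, we write $\one_S$ for its indicator, $\vol(S)=\sum_{i\in S}d_i$, $e(S)$ for the number of edges inside $S$, and $|\partial S|=\vol(S)-2e(S)$. We put $\one=\one_V$ and $u_\pm=\max\{\pm u,0\}$.
\item A median of $x$ is a minimizer of $t\mapsto\|x-t\one\|$. The feasible set of \cite{CSZ} is
\[
\pi=\{x\in X:0\text{ is a median of }x\}.
\]
It is a union of closed faces of $X$. Homotopy groups are always written with an argument, as in $\pi_j(B)$.
\item All maps are continuous. A subset $T$ of a normed space is \emph{symmetric} if $T=-T$ and $0\notin T$. We write $T\oto T'$ if there is an odd map from $T$ to $T'$.
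\item We put $\gamma(T)=\min\{k:T\oto S^{k-1}\}$ and $\gamma^+(T)=\sup\{k:S^{k-1}\oto T\}$, with $S^{-1}=\emptyset$. Both are monotone under $\oto$. Replacing $\gamma$ by $\gamma^+$ in \eqref{eq:ck} gives $c_k^+$.
\item A \emph{symmetric complex} is a finite simplicial complex with rational vertices that is a symmetric set and on which $z\mapsto-z$ is simplicial. Its suspension is
\[
\Sigma Z=\{((1-|t|)z,t):z\in Z,\ |t|\le1\}\cup\{(0,\pm1)\}.
\]
We use $(z,t)$ as coordinates, and call $(0,\pm1)$ the poles.
\item Piecewise linear (PL) maps are given by rational data, so they can be enumerated. By simplicial approximation, every odd map between symmetric complexes is oddly homotopic to a PL one, relative to any symmetric subcomplex on which it is already PL.
\end{itemize}

\begin{defn}[\cite{Chang,CSZ}]
Let $\Sgn(t)=\{\sign(t)\}$ for $t\ne0$ and $\Sgn(0)=[-1,1]$. A vector $x\in X$ belongs to $K_\mu$ if there are numbers $z_{ij}=-z_{ji}\in\Sgn(x_i-x_j)$, for $\{i,j\}\in E$, such that
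\begin{equation}\label{eq:eig}
\sum_{j\sim i}z_{ij}\in\mu d_i\Sgn(x_i),\qquad i\in V.
\end{equation}
We call $\mu$ an eigenvalue of $\Delta_1$ if $K_\mu\neq\emptyset$.
\end{defn}

\section{Theory of the min-max values}\label{sec:theory}

\subsection{Connection between $c_k$ and $\pi$}

The identity $c_2=\min_\pi I$ of \cite{HB,Chang} extends to all $k$. For $\mu>0$ put $\pi^\mu=\{x\in\pi:I(x)\le\mu\}$.

\begin{theorem}\label{th:pi}
For every $\mu>0$,
\[
\{x\in X:I(x)<\mu\}\oto\Sigma\pi^\mu\oto\{x\in X:I(x)\le\mu\}.
\]
Consequently,
\begin{equation}\label{eq:test}
c_k<\mu\ \Longrightarrow\ \gamma(\Sigma\pi^\mu)\ge k\ \Longrightarrow\ c_k\le\mu,
\end{equation}
and the same holds for $c_k^+$ and $\gamma^+$.
\end{theorem}

\begin{proof}
Let $m(x)$ be the midpoint of the interval of medians of $x$. It is odd and nondecreasing in each coordinate, and $m(x+t\one)=m(x)+t$. Hence it is continuous. For $x\in X$ with $I(x)<\mu$, put
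\[
y=x-m(x)\one,\qquad w=(\mu\|y\|-I(y))_+\,y.
\]
If $w\ne0$, then $w/\|w\|\in\pi^\mu$. If $m(x)=0$, then $y=x$ and $w\neq0$. Thus $(w,m(x))/(\|w\|+|m(x)|)$ defines the first odd map.

For $y\in\pi^\mu$ and $|t|\le1$, put $x=(1-|t|)y+t\one$. Since $0$ is a median of $y$, we have $\|x\|\ge1-|t|$. So $x\ne0$ and $I(x)\le\mu(1-|t|)\le\mu\|x\|$. Then $x/\|x\|$ defines the second map, which sends the poles to $\pm\one/\|\one\|$. The implications follow from the monotonicity of $\gamma$ and $\gamma^+$.
\end{proof}

\begin{remark}
A similar suspension relates the box complexes of topological combinatorics \cite{MatZ}. For centering at the mean, an interlacing theorem is proved in \cite{FG}.
\end{remark}

\subsection{Sublevel sets of the $p$-Laplacian}

With a potential or a boundary condition, adding constants is no longer available. We use instead the paths from the mountain pass description of the second eigenvalue \cite{CFG,BP}. In case (G) or (D), put $Y_a=\{u\neq0:R(u)<a\}$.

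\begin{lemma}\label{lm:caps}
If $Y_a\ne\emptyset$, there is an open set $U\subset Y_a$ such that $Y_a=U\cup(-U)$ and the inclusion $U\to Y_a$ is homotopic to a constant.
\end{lemma}

\begin{proof}
Let $J$ be the numerator of $R$ minus $a$ times its denominator, so that $Y_a=\{J<0\}$. Put
\[
U=\{u:J(u_+-tu_-)<0\text{ for all }t\in[0,1]\}.
\]
This set is open, because $u\mapsto u_\pm$ is continuous.

Fix $u\in Y_a$, and let $h(\alpha,\beta)=J(\alpha^{1/p}u_+-\beta^{1/p}u_-)$ for $\alpha,\beta\ge0$. In case (D), $h$ is linear. In case (G), it is a linear function plus the terms $w_{ij}(\alpha^{1/p}|u_i|+\beta^{1/p}|u_j|)^p$ with $u_i>0>u_j$. These terms are superadditive by the reverse Minkowski inequality. So $h$ is superadditive and homogeneous of degree one.

Suppose that $u\notin U\cup(-U)$. Then $h(1,\beta)\ge0$ and $h(\alpha,1)\ge0$ for some $\alpha,\beta\in[0,1)$. The identity
\[
(1-\alpha)(1,\beta)+(1-\beta)(\alpha,1)=(1-\alpha\beta)(1,1)
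\]
gives $J(u)=h(1,1)\ge0$, a contradiction.

Let $\rho(s,t)=(|s|^p+|t|^p)^{1/p}$. We have
\begin{equation}\label{eq:hidden}
J(\rho(u,v))\le J(u)+J(v).
\end{equation}
In case (G) this is the triangle inequality for $\rho$ on each edge. In case (D) it follows from the chain rule and H\"older's inequality. The operation $(u,v)\mapsto\rho(u,v)$ is continuous in $W_0^{1,p}$ by dominated convergence: $\rho$ is Lipschitz and is $C^1$ off the origin, and $\nabla u=\nabla v=0$ almost everywhere on $\{u=v=0\}$.

Let $\varphi$ be the positive part of a fixed element of $U$, so that $J(\varphi)<0$. Move each $u\in U$ to $u_+$ along $u_+-tu_-$, and then to $\varphi$ along $((1-t)u_+^p+t\varphi^p)^{1/p}$. The first path lies in $Y_a$ by the definition of $U$, and the second by \eqref{eq:hidden}.
\end{proof}

\begin{theorem}\label{th:sandwich}
If $P$ is a nonempty symmetric complex and $P\oto Y_a$, then there is a symmetric complex $Z$, possibly empty, with $P\oto\Sigma Z\oto Y_a$.
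\end{theorem}

\begin{proof}
Let $\phi:P\to Y_a$ be odd, and take $U$ from Lemma~\ref{lm:caps}. Subdivide $P$ until every closed simplex is mapped into $U$ or into $-U$. Let $P_+$ consist of the simplices mapped into $U$, and put $Z=P_+\cap(-P_+)$.

After one more barycentric subdivision, $Z$ is a full subcomplex. Fix the vertices of $Z$, send the other vertices of $P_+$ to the upper pole, and send the remaining ones to the lower pole. Every simplex lies in $P_+$ or $-P_+$, so this defines an odd simplicial map $P\to\Sigma Z$.

Since $\phi(Z)\subset U$, the map $\phi|_Z$ extends to a map from the upper cone of $\Sigma Z$ to $Y_a$. Extend it to the lower cone by oddness.
\end{proof}

\section{Algorithms for the min-max values}\label{sec:alg}

\subsection{Odd maps on a suspension}

\begin{theorem}\label{th:decide}
There is an algorithm that, given a symmetric complex $Z$ and a simply connected symmetric complex $B$, decides whether $\Sigma Z\oto B$.
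\end{theorem}

We use two classical results.
\begin{itemize}
\item (Brown \cite{Brown}) For $j\ge2$, the isomorphism type of the finitely generated abelian group $\pi_j(B)$ is computable from a finite simply connected complex $B$.
\item (Serre \cite[Chapter V]{Serre}) If $C$ is a finite CW complex, $m$ is odd and $\omega\in H^m(C;\Z)$, then some positive multiple of $\omega$ is the pullback of the generator under a map $C\to S^m$.
\end{itemize}

\begin{lemma}\label{lm:brown}
One can compute a decomposition of $\pi_j(B)$ into cyclic groups, and the coordinates in it of any PL map from a $j$-sphere to $B$.
\end{lemma}

\begin{proof}
Attaching $(j+1)$-cells along given PL maps divides $\pi_j(B)$ by the subgroup that they generate. A finitely generated abelian group is not isomorphic to a proper quotient of itself. So Brown's algorithm tests whether given maps generate $\pi_j(B)$, and whether a given map is null-homotopic.

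Write $\pi_j(B)\cong\bigoplus_i\Z/q_i$ with $q_i\ge0$, and search for generators $\theta_i$ with $q_i\theta_i=0$. The resulting surjection $\bigoplus_i\Z/q_i\to\pi_j(B)$ is an isomorphism. The coordinates of a given map are found by a further search.
\end{proof}

We may assume $Z\ne\emptyset$. Put $A=\Sigma Z$. Its cells are the two poles and one $j$-cell for each $(j-1)$-simplex of $Z$, and the involution $\tau(z,t)=(-z,-t)$ permutes them freely. Write $A^j$ for the $j$-skeleton. For $j\ge2$, let $\mathcal C^j$ be the group of cellular $j$-cochains with values in $\pi_j(B)$, and let $\mathcal Z^j$ be the group of cocycles. Denote the involution of $B$ by $\tau$ as well, and define
\[
(Tc)(e)=\tau_*\,c(\tau_\#e),\qquad c\in\mathcal C^j.
\]
Let $\mathcal C_T^j$ and $\mathcal Z_T^j$ be the subgroups fixed by $T$.

Two maps $f_0,f_1:A^j\to B$ that agree on $A^{j-1}$ have a difference cochain $d(f_0,f_1)\in\mathcal C^j$. We recall the standard facts for free actions \cite[Section II.3]{tD}. Let $f_0:A^j\to B$ be an odd extension of an odd map $f:A^{j-1}\to B$.
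\begin{itemize}
\item[(O1)] For each $c\in\mathcal C_T^j$, there is an odd extension $f_c:A^j\to B$ of $f$ with $d(f_0,f_c)=c$. It is unique up to odd homotopy relative to $A^{j-1}$, and every odd extension arises in this way.
\item[(O2)] The map $f_c$ extends oddly to $A^{j+1}$ if and only if $\delta c=o(f_0)$. Here the obstruction cochain $o(f_0)$ records the class of $f_0$ on the boundary of each $(j+1)$-cell.
\item[(O3)] Whether an odd map on $A^j$ extends oddly to $A$ depends only on its odd homotopy class.
\end{itemize}
For PL maps, all these cochains are computable by Lemma~\ref{lm:brown}. The equation in (O2) may have infinitely many solutions, and we must reduce them to finitely many.

Fix a vertex $b\in B$, and write $b$ also for the constant map. Call a map $g:A\to B$ a \emph{$j$-correction} if $g(A^{j-1})=\{b\}$. No symmetry is required of $g$. Put $z_g=d(b,g)$. This is a cocycle, because both maps are defined on all of $A$.

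\begin{lemma}\label{lm:index}
For each $j\ge2$, one can compute an integer $N_j\geq1$ such that every element of $N_j\mathcal Z^j$ equals $z_g$ for some $j$-correction $g$.
\end{lemma}

\begin{proof}
A correction sends both poles to $b$. So corrections can be concatenated and reversed in the variable $t$, and the cocycles $z_g$ form a subgroup of $\mathcal Z^j$. We claim that its index is finite.

Let $\omega$ be an integral $j$-cocycle of $A$, that is, an element of $H^j(A/A^{j-1};\Z)$. There is a based map $h:A/A^{j-1}\to S^j$ that induces a positive multiple of $\omega$. For odd $j$, this is Serre's theorem. For even $j$, note that $A/A^{j-1}$ is the reduced suspension of $Z/Z^{j-2}$. Apply Serre's theorem to this space in the odd degree $j-1$, and suspend the resulting map.

Composing $h$ with a based map $\theta:S^j\to B$ gives a correction whose cocycle is a nonzero multiple of $\omega\otimes[\theta]$. The elements $\omega\otimes[\theta]$ generate a subgroup of finite index in $\mathcal Z^j$, since $\pi_j(B)$ is the sum of a free abelian group and a finite group. This proves the claim.

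Now enumerate PL corrections until their cocycles generate a subgroup of finite index, and let $N_j$ be that index.
\end{proof}

For a $j$-correction $g$ and an odd map $f$ that sends the upper pole to $b$, define
\[
(g\cdot f)(z,t)=\begin{cases}
g(z,4t-3),&1/2\le t\le1,\\
f(z,2t),&|t|\le1/2,\\
-g(-z,-4t-3),&-1\le t\le-1/2.
\end{cases}
\]
This map is continuous and odd, and it is defined on the same skeleton as $f$. It agrees with $b\cdot f$ on $A^{j-1}$, and $b\cdot f$ is oddly homotopic to $f$. If $f_0$ and $f_1$ agree on $A^{j-1}$, then
\begin{equation}\label{eq:transfer}
d(b\cdot f_0,\ g\cdot f_1)=z_g+d(f_0,f_1)+Tz_g.
\end{equation}
Indeed, the three ranges of $t$ cut each $j$-cell into three parts, and the two maps agree on the boundary of each part. The contributions therefore add. They are $d(b,g)$, $d(f_0,f_1)$ and $d(\tau b\tau,\tau g\tau)=Td(b,g)$.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
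\Input{$j\ge2$ and an odd PL map $f:A^{j-1}\to B$ that sends the upper pole to $b$.}
\Output{Whether $f$ extends to an odd map on $A$.}
If $j>\dim A$, return yes\;
If $f$ is not null-homotopic on the boundary of some $j$-cell, return no\;
Find by search an odd PL extension $f_0:A^j\to B$\;
Solve $\delta c=o(f_0)$ in $\mathcal C_T^j$, and list representatives of the solutions modulo $2N_j\mathcal Z_T^j$\;
For each listed $c$, find by search a PL map $f_c$ and call $\mathrm{Ext}(j+1,f_c)$\;
Return yes if one of these calls does, and no otherwise\;
\caption{\small The extension procedure $\mathrm{Ext}(j,f)$.}\label{alg:ext}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:decide}]
Since $B$ is simply connected, odd maps $A^1\to B$ exist and are all oddly homotopic. Choose a PL one, $f$, that sends the upper pole to $b$. By (O3), it suffices to run $\mathrm{Ext}(2,f)$ and to show that Algorithm~\ref{alg:ext} is correct.

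The test in Line 2 is trivial for $j=2$, and is given by Lemma~\ref{lm:brown} otherwise. The searches succeed by (O1) and simplicial approximation. In Line 4, the solution set is empty or is a coset of the finitely generated group $\mathcal Z_T^j$. So the list is finite, and integer linear algebra finds it. Hence the procedure stops, and the answer yes is clearly correct.

Conversely, suppose that $f$ has an odd extension $F:A\to B$. By (O2), $d(f_0,F)$ solves the equation in Line 4. Thus some listed $c$ has the form
\[
c=d(f_0,F)+2N_jz,\qquad z\in\mathcal Z_T^j.
\]
By Lemma~\ref{lm:index}, there is a $j$-correction $g$ with $z_g=N_jz$. Since $Tz=z$, equation \eqref{eq:transfer} gives
\[
d(b\cdot f_0,\ g\cdot F)=c=d(b\cdot f_0,\ b\cdot f_c).
\]
By (O1), the restriction of $g\cdot F$ to $A^j$ is oddly homotopic to $b\cdot f_c$, and hence to $f_c$. But $g\cdot F$ is an odd map on all of $A$. By (O3), $f_c$ extends oddly to $A$. Downward induction on $j$ shows that the procedure returns yes.
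\end{proof}

\begin{theorem}\label{th:genus}
The numbers $\gamma(\Sigma Z)$ and $\gamma^+(\Sigma Z)$ are computable from a symmetric complex $Z$.
\end{theorem}

\begin{proof}
If $Z=\emptyset$, both equal $1$. If $Z\ne\emptyset$ and no component of $Z$ is symmetric, then $S^0\oto Z\oto S^0$, and both equal $2$. Otherwise $S^1\oto Z$, and both lie between $3$ and $\dim Z+2$. In that case, Theorem~\ref{th:decide} with $B=S^d$, $d\ge2$, determines $\gamma(\Sigma Z)$.

For $\gamma^+$, we claim that if $m\ge2$ and $S^m\oto\Sigma Z$, then $S^m\oto\Sigma Z_0$ for some symmetric component $Z_0$ of $Z$. This suffices: $S^m=\Sigma S^{m-1}$ and $\Sigma Z_0$ is simply connected, so Theorem~\ref{th:decide} applies.

The universal cover of $\Sigma Z$ consists of copies of the suspensions of the components of $Z$, joined at their poles in the pattern of a tree. The copies are the edges, and the lifts of the poles are the vertices. An odd map $S^m\to\Sigma Z$ has a lift $\tilde f$, and $\tilde f(-x)=\tilde\tau\tilde f(x)$ for a suitable lift $\tilde\tau$ of $\tau$. The deck transformation $\tilde\tau^2$ has a fixed point, so it is the identity. Thus $\tilde\tau$ is an involution of the tree. It exchanges lifts of the upper and lower poles, so it fixes no vertex and must reverse an edge. That edge is a copy of $\Sigma Z_0$ with $Z_0=-Z_0$. Collapsing the rest of the cover onto the two poles of this copy commutes with $\tilde\tau$, which proves the claim.
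\end{proof}

\subsection{Exact computation for $\Delta_1$}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Both $c_k$ and $c_k^+$ are eigenvalues \cite{Chang,Zhang}. Every eigenvalue has an eigenvector $\one_S/\vol(S)$ and equals $|\partial S|/\vol(S)$ for this $S$ \cite[Theorem 4]{CSZ}. List all these ratios in increasing order, and choose a rational $\mu$ strictly between each two consecutive values.

Each $\pi^\mu$ is an explicit finite union of rational polytopes, so it can be triangulated as a symmetric complex. Theorem~\ref{th:genus} and \eqref{eq:test} tell on which side of $\mu$ the numbers $c_k$ and $c_k^+$ lie. This determines them. Finally, for each $S$, condition \eqref{eq:eig} for $\one_S/\vol(S)$ is a linear feasibility problem, so the eigenvectors can be found by exhaustion.
\end{proof}

In particular, one can decide for a given graph whether $\{\mu_k\}$ and $\{c_k\}$ coincide as sets.

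\subsection{Two-sided bounds for the $p$-Laplacian}

\begin{lemma}\label{lm:approx}
In case {\rm(G)} or {\rm(D)}, given rationals $0<a<a'$, one can compute a symmetric complex $P$ with $Y_a\oto P\oto Y_{a'}$.
\end{lemma}

\begin{proof}
Put $\eta=(a'-a)/8$. We first find a finite-dimensional subspace $\mathcal V$ and a bounded linear map that sends $Y_a$ into $\mathcal V\cap Y_{a+4\eta}$. In case (G), take the identity.

In case (D), fix a closed rational ball that contains $\overline\Omega$ in its interior. Since $\Omega$ is Lipschitz, there is a smooth vector field $\xi$ such that $x\mapsto x+s\xi(x)$ maps $\overline\Omega$ into $\Omega$ for all small $s>0$; see \cite[Section 2]{EG}. By $C^1$ approximation, for each rational $\epsilon\in(0,1)$ there is a polynomial map $\Phi$ with rational coefficients such that
\[
\Phi(\overline\Omega)\subset\Omega,\qquad |D\Phi-\mathrm{Id}|<\epsilon\ \text{ on the ball},
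\]
in the operator norm. These conditions are decidable by Tarski's theorem. So a search finds $\Phi$, together with a positive lower bound for the distance from $\Phi(\overline\Omega)$ to $\partial\Omega$. The function $w=u\circ\Phi^{-1}$, extended by zero, satisfies
\[
R(w)\le(1+\epsilon)^N(1-\epsilon)^{-N-p}R(u).
\]
Choose $\epsilon$ so that $R(w)<a+\eta$ for $u\in Y_a$.

Let $v$ be the mollification of $w$ at radius $r$. Let $v_h$ be the piecewise linear interpolant of $v$ on the standard triangulation of the grid $h\Z^N$. Then
\[
\|\nabla v\|_p\le\|\nabla w\|_p,\qquad \|v-w\|_p\le r\|\nabla w\|_p,\qquad \|v_h-v\|_{W^{1,p}}\le C_rh\|\nabla w\|_p.
\]
The last bound holds for $h\le1$ by Taylor's formula, with $C_r$ computable from $r$, $N$, the mollifier and the ball. Also $\|\nabla w\|_p\le(a+\eta)^{1/p}\|w\|_p$. So we can compute first $r$ and then $h$ such that, for every $u\in Y_a$, the function $v_h$ is nonzero, satisfies $R(v_h)<a+4\eta$, and lies in the span $\mathcal V$ of the hat functions supported in $\Omega$. The map $u\mapsto v_h$ is the required one.

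In both cases, identify $\mathcal V$ with a coordinate space. On the boundary of its unit cube, $R$ can be evaluated to any accuracy and has a computable modulus of continuity. Triangulate this boundary symmetrically so that $R$ oscillates by less than $\eta$ on each simplex. For each antipodal pair of simplices, evaluate $R$ at one point with error less than $\eta$. Let $P$ be the union of the closed pairs for which the result is below $a+6\eta$. Then $P\subset Y_{a'}$, and $P$ contains the radial projection of $\mathcal V\cap Y_{a+4\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:p}]
Put $\eta=\varepsilon/3$. For $a=\eta,2\eta,\dots$, use Lemma~\ref{lm:approx} to compute $P$ and $P'$ with
\[
Y_a\oto P\oto Y_{a+\eta}\oto P'\oto Y_{a+2\eta}.
\]
If $P=\emptyset$, then $\lambda_k\ge a$, and we pass to the next $a$. Otherwise, enumerate symmetric complexes $Z$ and PL maps until odd maps $P\to\Sigma Z\to P'$ are found. This search stops by Theorem~\ref{th:sandwich}.

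Now $Y_a\oto\Sigma Z\oto Y_{a+2\eta}$. Compute $\gamma(\Sigma Z)$ by Theorem~\ref{th:genus}. If it is less than $k$, then $\lambda_k\ge a$, and we pass to the next $a$. If it is at least $k$, then $\lambda_k<a+2\eta$, and we stop. This must happen once $a>\lambda_k$. At that point, the previous step (or $\lambda_k\ge0$) gives
\[
a-\eta\le\lambda_k<a+2\eta.
\]
The same procedure with $\gamma^+$ gives $\lambda_k^+$.
\end{proof}

\section{Multiplicity of eigenvalues}\label{sec:mult}

We first describe a family of complexes that occur as $K_\mu$. We then encode Diophantine equations in the odd maps from these complexes to $S^2$.

\subsection{A family of eigenvector sets}

Let $\Lambda\subset\Gamma$ be two simple graphs on the same vertex set $V_0$, with $r=|V_0|\ge2$. Let $K(\Gamma,\Lambda)$ be the set of $\xi\in\R^{V_0}$ with $\sum_a|\xi_a|=1$ such that, for $a\neq b$,
\[
\xi_a\xi_b=0\ \text{ if }ab\notin\Gamma,\qquad \xi_a\xi_b\le0\ \text{ if }ab\in\Gamma\setminus\Lambda.
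\]

\begin{lemma}\label{lm:graph}
If $\Gamma$ has an isolated vertex, one can construct a connected simple graph $G$ such that $K_\mu$, for $\mu=1-1/(2r^2)$, is oddly homeomorphic to $K(\Gamma,\Lambda)$.
\end{lemma}

\begin{proof}
Start with the vertices $V_0$ and the edges of $\Gamma\setminus\Lambda$. For each pair $ab\notin\Gamma$, add a new vertex adjacent to $a$ and $b$, called a \emph{connector}. Let $n_a$ be the number of connectors adjacent to $a$. Because of the isolated vertex of $\Gamma$, the graph is now connected and $1\le n_a\le r-1$. Put $q=4r^2$, so that $\mu=1-2/q$. Attach pendant paths of length two until
\[
d_a=2rn_a\quad(a\in V_0),\qquad d_c=q-2r\quad(c\text{ a connector}).
\]
This is $G$. Let the \emph{star} $A_a$ consist of $a$ and its connectors. We show that the eigenvectors for $\mu$ are, up to scaling, exactly the vectors
\begin{equation}\label{eq:stars}
x=\sum_a\xi_a\one_{A_a},\qquad \xi\in K(\Gamma,\Lambda).
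\end{equation}
This proves the lemma, since $x_a=\xi_a$.

Let $x$ be as in \eqref{eq:stars}. The stars with $\xi_a\neq0$ are disjoint. Every edge that leaves one of them ends at a vertex where $x$ is zero or has the opposite sign. On an edge $ac$ inside such a star, put $z_{ac}=(1-1/r)\sign(\xi_a)$. On all other edges, put $z_{ij}=\sign(x_i-x_j)$. Up to the factor $\sign(\xi_a)$, the sums in \eqref{eq:eig} at $a$ and at $c$ are
\[
d_a-\frac{n_a}{r}=\mu d_a,\qquad d_c-2+\frac1r=\mu d_c.
\]
At a vertex $i$ with $x_i=0$, at most $d_i/2\le\mu d_i$ neighbors have a nonzero value, because $x$ vanishes on the added path vertices. So \eqref{eq:eig} holds everywhere.

Conversely, let $x\in K_\mu$, and let $A=\{i:x_i>t\}$ with $t\ge0$. Summing \eqref{eq:eig} over $S\subset A$ gives $\mu\vol(S)\le|\partial S|$, with equality for $S=A$. Equivalently,
\begin{equation}\label{eq:tight}
\vol(S)\ge q\,e(S)\quad(S\subset A),\qquad \vol(A)=q\,e(A).
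\end{equation}
Every edge $ij$ that does not join $V_0$ to a connector has $d_i+d_j<q$, so it does not lie in $A$. A connector $c$ cannot lie in $A$ together with both of its neighbors $a,b\in V_0$, since $d_a+d_b+d_c<2q$. Hence each component of $A$ is a single vertex, or is a vertex $a\in V_0$ with $j\ge1$ of its connectors. Its contribution to $\vol(A)-q\,e(A)$ is positive in the first case, and is $2r(n_a-j)$ in the second. By \eqref{eq:tight}, every component is a full star.

This holds for all $t\ge0$, and also for $-x$. So $x=\sum_ax_a\one_{A_a}$, where the stars with $x_a\ne0$ are disjoint and no edge joins two stars of the same sign. These are the conditions that define $K(\Gamma,\Lambda)$.
\end{proof}

\subsection{A normal form for the equations}

\begin{lemma}\label{lm:system}
From an integer polynomial $\mathcal P$, one can compute a finite system in integer unknowns $x_0,\dots,x_s$ that is solvable if and only if $\mathcal P$ has a rational zero. The system consists of the condition that $x_0$ is odd and of constraints of the following two types, each with distinct indices:
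\begin{itemize}
\item[\rm(A)] $x_i+x_j+x_k=0$;
\item[\rm(Q)] $x_i^2-x_j^2=x_k^2-x_l^2$, with $x_i\equiv x_j$ and $x_k\equiv x_l\pmod2$.
\end{itemize}
\end{lemma}

\begin{proof}
The argument is standard. Let $\Z_{(2)}$ be the ring of rationals with odd denominator. An element $t\in\Z_{(2)}$ is nonzero if and only if $tv=w^2+7$ is solvable in $\Z_{(2)}$, because $-7$ is a square modulo every power of $2$. So $\mathcal P$ has a rational zero if and only if the polynomial equations
\[
t^{\deg\mathcal P}\mathcal P(y/t)=0,\qquad tv=w^2+7
\]
are solvable in $\Z_{(2)}$.

With auxiliary unknowns, these become equations of the forms $y_i=1$, $y_i+y_j=y_k$ and $y_iy_j=y_k$. Substituting $y_i=x_i/x_0$ with $x_0$ odd gives homogeneous linear equations and equations $x_ix_j=x_0x_k$. The latter can be written as
\[
(x_i+x_j)^2-(x_i-x_j)^2=(x_0+x_k)^2-(x_0-x_k)^2.
\]
This has type (Q) in four new unknowns, which are defined by linear equations.

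Finally, imposing (A) on all triples among four new unknowns forces them to vanish. With a zero available, (A) with distinct indices expresses negation, copying and addition, and hence every homogeneous linear equation.
\end{proof}

\subsection{Equations as homotopies}

\begin{defn}
Let $L$ be a compact polyhedron, and let $W\subset L\times L$ be compact and invariant under $(u,v)\mapsto(v,u)$. A \emph{$d$-solution} of $(L,W)$ is a pair of maps $f:L\to S^d$ and $H:W\times[-1,1]\to S^d$ with
\[
H(u,v,1)=f(u),\qquad H(v,u,-t)=-H(u,v,t).
\]
\end{defn}

Thus $H$ is a homotopy from $-f(v)$ to $f(u)$. Over a product of two different components of $L$, it can be any such homotopy, and the second condition then defines it over the transposed product.

We need $\dim L\le2$, since $\Lambda$ will be the edge graph of $L$, and a clique of size four in $\Lambda$ puts a symmetric $3$-sphere into $K(\Gamma,\Lambda)$. The following construction obtains a quadratic equation under this restriction.

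Let $D,D'\subset S^2$ be the radial projections of the rectangles
\[
\{(1,s_1,s_2):|s_1|,|s_2|\le1\},\qquad\{(t_1,1,t_2):|t_1|\le2,\ |t_2|\le1\}.
\]
Put $M=\{(u,v)\in S^2\times S^2:u\perp v\}$ and $C=M\cap(D\times D')$. Orthogonality reads $t_1=-s_1-s_2t_2$, so $C$ is the closed cube $(s_1,s_2,t_2)\in[-1,1]^3$ in a chart of $M$. Let $M_0$ be $M$ with the interior of $C$ removed.

Let $\Theta$ be two copies of $S^2$ glued along $D$, and let $\Theta'$ be two copies glued along $D'$. Each is homotopy equivalent to $S^2\vee S^2$, so its maps to $S^2$ are classified by their degrees on the two copies. Let $W_Q\subset\Theta\times\Theta'$ be the union of two copies of $M_0$, one in the product of the first spheres and one in the product of the second spheres. They meet in $\partial C$.

\begin{lemma}\label{lm:quad}
Let $f:\Theta\to S^2$ have degrees $x_1,x_2$, and let $f':\Theta'\to S^2$ have degrees $y_1,y_2$. The maps $f(u)$ and $f'(v)$ are homotopic on $W_Q$ if and only if
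\[
x_1\equiv y_1,\quad x_2\equiv y_2\pmod 2,\qquad x_1^2-y_1^2=x_2^2-y_2^2.
\]
\end{lemma}

\begin{proof}
Let $\mathcal N$, $\mathcal N_0$ and $\mathcal E$ be the double mapping cylinders of the projections
\[
S^2\leftarrow M\to S^2,\qquad S^2\leftarrow M_0\to S^2,\qquad D\leftarrow\partial C\to D'.
\]
A homotopy as in the statement is an extension of $f$ and $f'$ to the double mapping cylinder of $\Theta\leftarrow W_Q\to\Theta'$. This space consists of two copies of $\mathcal N_0$ glued along $\mathcal E$.

The formula
\[
(u,v,\theta)\mapsto(u\cos\theta+v\sin\theta,\ u\cos\theta-v\sin\theta),
\]
where $\theta$ runs from zero to a right angle, identifies $\mathcal N$ with $S^2\times S^2$. The two ends become the diagonal and the antidiagonal. The space $\mathcal N$ is obtained from $\mathcal N_0$ by attaching the $4$-cell $C\times[0,1]$ along a map $\chi:S^3\to\mathcal E$. This map is a homotopy equivalence, because it becomes a homeomorphism after the contractible ends are collapsed.

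Remove an interior point of this cell from $\mathcal N$. The result deformation retracts onto $\mathcal N_0$, and $\chi$ is homotopic to a small sphere around the removed point. Hence $\mathcal N_0\simeq S^2\vee S^2$, the ends represent $\iota_1+\iota_2$ and $\iota_1-\iota_2$, and $\chi$ represents the Whitehead product $[\iota_1,\iota_2]$ for a suitable orientation.

A map $\mathcal N_0\to S^2$ is therefore classified by two arbitrary integers $\alpha,\beta$. Its degrees on the ends are $x=\alpha+\beta$ and $y=\alpha-\beta$. Its restriction to $\mathcal E\simeq S^3$ has the class
\[
\alpha\beta\,[\iota,\iota]=\tfrac14(x^2-y^2)[\iota,\iota]\in\pi_3(S^2),
\]
and $[\iota,\iota]$ has infinite order. This proves that the conditions are necessary.

If they hold, choose maps on the two copies of $\mathcal N_0$ with the prescribed degrees on the ends. They are homotopic on $\mathcal E$, so by homotopy extension we may assume that they agree there. The glued map restricts to maps homotopic to $f$ and $f'$. One more homotopy extension finishes the proof.
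\end{proof}

Given a system as in Lemma~\ref{lm:system}, let $L$ be the disjoint union of an isolated point, a $2$-sphere $S_i$ for each unknown, a copy of $\Theta$ for each constraint (A), and copies of $\Theta$ and $\Theta'$ for each constraint (Q). A \emph{link} from $S_i$ to an oriented sphere $S$ in another component is the graph, in $S_i\times S$, of an orientation-reversing homeomorphism. Let $W$ be the union of the following pieces and their transposes.
\begin{itemize}
\item The antipodal piece $\{(u,-u):u\in S_0\}$.
\item For each (A), links from $S_i,S_j,S_k$ to the three spheres in its $\Theta$. Here we view $\Theta$ as three discs with a common boundary, and orient the three spheres so that their homology classes sum to zero.
\item For each (Q), the set $W_Q$, links from $S_i,S_k$ to the first and second spheres of its $\Theta$, and links from $S_j,S_l$ to the first and second spheres of its $\Theta'$.
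\end{itemize}
Different pieces lie in different products of components. We use the same homeomorphisms for all constraints of the same type.

\begin{lemma}\label{lm:LW}
The pair $(L,W)$ always has a $3$-solution. It has a $2$-solution if and only if the system is solvable.
\end{lemma}

\begin{proof}
For $f:L\to S^2$, let $x_i$ be its degree on $S_i$. The antipodal map of $S^2$ has degree $-1$. So the required homotopy exists over a link from $S_i$ to $S$ exactly when $f$ has degree $x_i$ on $S$. Hence $f$ and the homotopies can be chosen on the pieces of a constraint exactly when that constraint holds. For (Q) this is Lemma~\ref{lm:quad}, applied with $f'=-f|_{\Theta'}$.

Over the antipodal piece, $u\mapsto H(u,-u,0)$ is an odd map homotopic to $f|_{S_0}$. So $x_0$ is odd by Borsuk's theorem. Conversely, every odd integer is the degree of an odd map $f|_{S_0}$, and we can then take $H(u,-u,t)=f(u)$.

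For a $3$-solution, let $f$ be the inclusion $S^2\subset S^3$ on $S_0$, and let it be constant elsewhere. The homotopies over the links exist because $\pi_2(S^3)=0$. Over $W_Q$, both maps are constant.
\end{proof}

\subsection{Passage to a graph}

\begin{proof}[Proof of Theorem~\ref{th:mult}]
Construct $(L,W)$ from the system of Lemma~\ref{lm:system}. Some neighborhood $O$ of $W$, invariant under transposition, can be deformed into $W$ inside $L\times L$ by a homotopy $\rho_s=(\rho_s^1,\rho_s^2)$ that commutes with transposition and has $\rho_0=\mathrm{id}$. For a piece in a product of different components, this holds because the piece and the product are compact Euclidean neighborhood retracts; we use the transposed homotopy on the transposed piece. For the antipodal piece, use
\[
\rho_s(u,v)=\Big(\frac{u-sv}{|u-sv|},\ \frac{v-su}{|v-su|}\Big),\qquad u\neq v.
\]

It follows that if $W\subset W'\subset O$, with $W'$ compact and invariant under transposition, then $(L,W')$ has a $d$-solution if and only if $(L,W)$ has one. One direction is restriction. For the other, concatenate on three equal intervals the paths
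\[
s\mapsto-f(\rho_s^2(u,v)),\qquad t\mapsto H(\rho_1(u,v),t),\qquad s\mapsto f(\rho^1_{1-s}(u,v)).
\]

Take a fine barycentric subdivision of $L$, and let $\Lambda$ be its edge graph. The cliques of $\Lambda$ are the simplices of $L$, so they have at most three vertices. Call two vertices $a,b$ \emph{partners} if they lie in closed simplices whose product meets $W$. Let $\Gamma$ consist of $\Lambda$ and all pairs of partners. Let $W'$ be the union of the products $\sigma\times\sigma'$ of closed simplices such that every vertex of $\sigma$ is a partner of every vertex of $\sigma'$. For a fine enough subdivision:
\begin{itemize}
\item[(i)] $W\subset W'\subset O$;
\item[(ii)] if two simplices contain a pair of partners, one in each, then they are disjoint and no edge of $\Lambda$ joins them.
\end{itemize}
Property (ii) holds because $W$ is compact and misses the diagonal.

Only finitely many types of components and pieces occur, whatever the system is. So the neighborhoods, the subdivisions and the lists of partners can be fixed once for each type. With these finite tables, $(\Gamma,\Lambda)$ is computable from $\mathcal P$.

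The simplices of $K(\Gamma,\Lambda)$ are the joins $\sigma*(-\sigma')$, where $\sigma$ and $\sigma'$ are disjoint simplices of $L$, one of which may be empty, and all pairs between them belong to $\Gamma$. By (ii), either all these pairs are partners, or all are edges of $\Lambda$. The simplices of the first kind, together with $\pm L$, form the subcomplex
\[
Y=L\cup(-L)\cup\Big\{\tfrac{1+t}2\,u-\tfrac{1-t}2\,v:(u,v)\in W',\ |t|\le1\Big\},
\]
where points of $L$ are written in barycentric coordinates. Odd maps $Y\to S^d$ are exactly the $d$-solutions of $(L,W')$.

For a simplex of the second kind, $\sigma\cup\sigma'$ is a clique of $\Lambda$, so the simplex has dimension at most $2$. Hence, for $d\ge2$, every odd map $Y\to S^d$ extends oddly to $K(\Gamma,\Lambda)$. We conclude that, for $d\ge2$,
\[
K(\Gamma,\Lambda)\oto S^d\quad\Longleftrightarrow\quad(L,W)\text{ has a $d$-solution}.
\]

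The vectors supported on one triangle of $L$ form a symmetric $2$-sphere in $K(\Gamma,\Lambda)$, so the genus is at least $3$. By Lemmas~\ref{lm:system} and \ref{lm:LW}, it equals $3$ if $\mathcal P$ has a rational zero and $4$ otherwise. The isolated point of $L$ is an isolated vertex of $\Gamma$, so Lemma~\ref{lm:graph} supplies the graph and the eigenvalue.
\end{proof}

\section{Conclusions and discussions}\label{sec:con}

The two spectral sequences considered in \cite{CSZ} differ in kind. The min-max sequence is governed by suspensions of the sublevel sets in $\pi$, and it can be computed exactly. The same mechanism gives converging two-sided bounds for the $p$-Laplacian in cases (G) and (D). Computing the full sequence with multiplicities is at least as hard as deciding the rational solvability of polynomial equations.

Our algorithms contain unbounded searches and use homotopy groups. They are not meant for numerical work, and it would be interesting to bound their running time, even for $c_4$. The eigenvalue in Theorem~\ref{th:mult} is close to $1$ but different from it. We do not know whether the multiplicity of the largest eigenvalue $1$, studied in \cite{Zhang18}, is computable.

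\end{document}
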